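# When Locality Matters: A Sharp Computational Threshold for Monotonic Value Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Value decomposition methods for cooperative multi-agent reinforcement learning (MARL) represent the team's value as a monotonic function of individual utilities. Acting on such a representation is easy, but that does not say whether a good policy can be found efficiently. We study this question on bounded-degree networks, assuming a monotonic decomposition only at the optimum. If small groups of agents have their own monotonic mixers, as in LOMAQ, a globally near-optimal decentralized policy can be computed in polynomial time for every discount factor $\gamma$. With a single global mixer, as in QMIX, there is a sharp threshold. When each agent's transition reads at most $d$ other agents, the problem is polynomial for $\gamma d<1$, and under Gap-ETH it requires time $2^{n^{\Omega(1)}}$ for $\gamma d>1$. Even on cubic graphs, with a mixer consisting of one ReLU, it requires time $2^{\Omega(n)}$ once $\gamma>1/\sqrt2$.

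## 1 Introduction

In cooperative MARL, $n$ agents jointly control an environment whose state and action spaces grow exponentially with $n$. Value decomposition addresses this growth by giving each agent a utility and combining the utilities through a mixer. VDN adds them (Sunehag et al. 2018). QMIX allows a monotonic mixer that may depend on the state (Rashid et al. 2018).

Zohar, Mannor, and Tennenholtz (2021) proposed LOMAQ, which partitions a network of agents into blocks and fits one monotonic mixer to the local rewards of each block. They describe the choice of partition as a trade-off between expressiveness and speed, and support this with experiments and a linear bandit bound. For sequential problems, two questions remain. Does a monotonic decomposition make the global optimum tractable? And do local mixers provide something that no algorithm could obtain from a global one?

The answer depends on delayed credit. A reward collected $t$ steps from now is discounted by $\gamma^t$, but it may depend on about $d^t$ present actions. When $\gamma d<1$, late rewards have little total influence, and global monotonicity is visible within neighborhoods. When $\gamma d>1$, many small late rewards can overturn what a neighborhood suggests. We show that they can hide a satisfiability problem inside an exactly monotonic $Q$-function. A small block has too few late rewards for this to happen.

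We prove four results, summarized below. The $Q$-Summation Maximization (QSM) condition of Zohar et al. does not suffice for tractability (Proposition 1). Monotonic mixers on small blocks do (Theorem 1). For arbitrary partitions, the boundary of tractability is $\gamma d=1$ (Theorem 2). Finally, exponential dependence on the block size is necessary (Theorem 3).

| Structure at the optimum | $\gamma d<1$ | $\gamma d>1$ |
|---|---|---|
| Monotonic mixers on bounded blocks (LOMAQ) | polynomial | polynomial |
| One global monotonic mixer (QMIX) | polynomial | $2^{n^{\Omega(1)}}$ under Gap-ETH |

The algorithms need no Bellman completeness, regularization, weak coupling or bounded treewidth. All proofs are in the appendices.

## 2 Preliminaries

We use the multi-agent MDP (MAMDP) of Zohar et al. The agents $\mathcal V=[n]$ form an undirected graph of maximum degree at most $\Delta$, where $\Delta\ge2$. We write $\mathcal N_i^\kappa$ and $\mathcal N_J^\kappa$ for the agents within distance $\kappa$ of an agent $i$ or a set $J$. Each agent has at most $S$ states and $K$ actions, and
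$$P(s'\mid s,a)=\prod_i P_i(s_i'\mid s_{\mathcal N_i^1},a_i).$$
The *parents* of $i$ are the neighbors, other than $i$, whose states $P_i$ reads. The MAMDP has *in-degree* $d\ge1$ if every agent has at most $d$ parents. The discount factor $\gamma\in(0,1)$ is rational. A policy is *decentralized* if each agent uses only its own state, private randomness and possibly the time.

### 2.1 Local Rewards

The reward is $r(s,a)=\sum_i r_i(s_i,a_i)$, where $r_i\in[0,w_i]$ and $\sum_iw_i\le1$. Up to constant shifts, this is the usual normalization $r\in[0,1]$. Let $Q_i^\pi$ and $v_i^\pi$ be the discounted values of $r_i$ under $\pi$. A subscript $J\subseteq\mathcal V$ denotes summation over $J$, as in $r_J$, $w_J$ and $Q_J^\pi$. We omit the subscript when $J=\mathcal V$.

### 2.2 Planning

An *$\varepsilon$-planner* receives the local transition and reward tables and a state $s_0$. With probability at least $2/3$, it returns a policy with $v^\pi(s_0)\ge v^*(s_0)-\varepsilon$. Here $v^*$ is the optimum over all policies, including centralized ones. The running time includes sampling an action from $\pi$.

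Our main lower bounds use the randomized Gap Exponential Time Hypothesis (Dinur 2016; Manurangsi and Raghavendra 2017). We state its standard bounded-occurrence form.

**Gap-ETH.** *There are constants $c_0,\eta_0,d_0>0$ such that the following holds for 3-CNF formulas with $N$ variables, each occurring in at most $d_0$ clauses. No randomized algorithm with running time $O(2^{c_0N})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\eta_0N$ clauses.*

## 3 The Complexity of Value Partitions

This section states our assumption and shows how the cost of planning depends on the partition.

### 3.1 Monotonic Decomposition at the Optimum

**Assumption 1 (for a partition $\mathcal P$ of $\mathcal V$).** *There are an optimal stationary policy $\pi^*$, utilities $U_i(s_i,a_i)$, and coordinatewise nondecreasing functions $F_{J,s}:\mathbb R^n\to\mathbb R$ such that*
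$$Q_J^{\pi^*}(s,a)=F_{J,s}\big(U_1(s_1,a_1),\dots,U_n(s_n,a_n)\big)\qquad\text{for all }J\in\mathcal P,\ s,\ a.$$

This is the monotonic decomposition of Zohar et al., imposed on one optimal policy and with state-dependent mixers allowed. For $\mathcal P=\{\mathcal V\}$, it says that $Q^*$ has the form used by QMIX. Summing over blocks shows that every partition implies this case. The utilities and mixers are not given to the planner.

**Lemma 1.** *Under Assumption 1, choose $\sigma_i(s_i)\in\arg\max_{a_i}U_i(s_i,a_i)$. The policy $\sigma$ is optimal for $r$ and for every $r_J$ with $J\in\mathcal P$. Moreover, for all such $J$ and all $i,s,a$,*
$$Q_J^\sigma\big(s,(\sigma_i(s_i),a_{-i})\big)\ge Q_J^\sigma(s,a).\tag{1}$$

### 3.2 QSM is Not Sufficient for Planning

The QSM condition asks that $\max_aQ^\pi(s,a)=\sum_{J\in\mathcal P}\max_aQ_J^\pi(s,a)$ for all $\pi$ and $s$.

**Proposition 1.** *Unless $\mathrm{NP}=\mathrm{RP}$, for every $\gamma$ there is an $\varepsilon>0$ with no polynomial-time $\varepsilon$-planner for MAMDPs that satisfy QSM with singleton blocks. This holds with $\Delta=5$, $d=3$, $S=4$ and $K=2$.*

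### 3.3 Small Blocks are Sufficient for Planning

**Theorem 1.** *Fix $\gamma,\Delta,K$ and $\varepsilon>0$. Suppose Assumption 1 holds for a given partition whose blocks have size at most $b$. Algorithm 1 returns a stationary, deterministic, decentralized policy $\hat\pi$ with*
$$v_J^{\hat\pi}(s)\ge\max_\pi v_J^\pi(s)-\varepsilon w_J\qquad\text{for every }J\in\mathcal P\text{ and every }s.$$
*In particular, $v^{\hat\pi}\ge v^*-\varepsilon$. The running time is $(SK)^{O(b)}$ times a polynomial in the input size.*

For local spaces of constant size, blocks of size $O(\log n)$ are therefore tractable on every bounded-degree graph and at every discount factor.

### 3.4 A Sharp Threshold for Arbitrary Partitions

Our main result concerns the weakest form of the assumption.

**Theorem 2.** *Fix $d\ge2$ and $\gamma$. Consider MAMDPs of in-degree $d$ that satisfy Assumption 1 with $\mathcal P=\{\mathcal V\}$.*

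*(a) If $\gamma d<1$, then for every fixed $\Delta$ and $\varepsilon>0$, Algorithm 2 is a deterministic polynomial-time $\varepsilon$-planner. It returns a decentralized policy.*

*(b) If $\gamma d>1$ and Gap-ETH holds, there are constants $\Delta,S$ and $\varepsilon,c>0$ for which no $\varepsilon$-planner runs in time $O(2^{n^c})$. This holds even with binary actions and deterministic transitions, and even when*
$$Q^\pi(s,a)=c_s+F\big(U_1(s_1,a_1),\dots,U_n(s_n,a_n)\big)\qquad\text{for all }\pi,s,a,\tag{2}$$
*where $F$ is one nondecreasing function and the bias $c_s$ depends only on $s$.*

### 3.5 Hardness at Small Degrees

The construction for Theorem 2(b) uses a large constant degree and unequal reward ranges. At larger discount factors, neither is needed.

**Theorem 3.** *Let $\Delta\ge3$ and $\gamma^2(\Delta-1)>1$. Under Gap-ETH, there are $\varepsilon,c>0$ such that no $\varepsilon$-planner runs in time $O(2^{cn})$ on deterministic MAMDPs of maximum degree $\Delta$ with $w_i=1/n$, $K=2$, $S\le\mathrm{poly}(n)$ and*
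$$Q^\pi(s,a)=c_s+\mathrm{ReLU}\Big(\sum_iU_i(s_i,a_i)\Big)\qquad\text{for all }\pi,s,a.$$

Taking $b=n$ shows that the running time in Theorem 1 cannot be improved to $2^{o(b)}$ times a polynomial.

## 4 Local Multi-Agent Planning

Both algorithms solve linear programs over local distributions. Their parameters are constants chosen in Appendix A.

### 4.1 Planning with Local Mixers

Let $\hat Q_J$ be the optimal $Q$-function for the rewards $r_J$ collected at times $0,\dots,h$. It depends only on the agents in $B_J=\mathcal N_J^h$, and dynamic programming on these agents computes it. Put $\eta=\gamma^{h+1}/(1-\gamma)$. A joint action $u$ on $B_J$ is *safe* for $(J,s_{B_J})$ if
$$\hat Q_J\big(s,(u_X,a_{-X})\big)\ge\hat Q_J(s,a)-\eta w_J\qquad\text{for all }a\text{ and }X\subseteq B_J.$$

> **Algorithm 1: Block voting**
> 1. List the safe actions for every pair $(J,s_{B_J})$.
> 2. By linear programming, find rules $\rho_i(\cdot\mid s_i)$ and, for each pair, a distribution on its safe actions whose marginal at each $i\in B_J$ is $\rho_i(\cdot\mid s_i)$.
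> 3. Return $\hat\pi_i(s_i)\in\arg\max_{a_i}\rho_i(a_i\mid s_i)$.

### 4.2 Planning with a Global Mixer

The second algorithm fixes decision rules forward in time, one class of distant agents after another. Let $\nu$ be the law of the current state, $X$ the set of agents whose rules are already fixed, and $I$ the next class.

The program $\mathrm{LP}(\nu,X,I)$ has as variables the rules $(\rho_i)_{i\in I}$ and distributions $\mu_{j,t}$ on the states and actions of $\mathcal N_j^{3h+1-t}$, for $j\in\mathcal V$ and $0\le t\le h+1$. It maximizes $\sum_{t\le h}\gamma^t\sum_j\mathbb E_{\mu_{j,t}}r_j$ subject to three constraints.

- **(C1)** For each $t$, any two of the $\mu_{j,t}$ have the same marginal on their common agents.
- **(C2)** The state marginal of $\mu_{j,t+1}$ is the image of $\mu_{j,t}$ under $P$.
- **(C3)** Under $\mu_{j,0}$, the states follow the marginal of $\nu$. Given these states, the agents of $X'$ in the ball act independently according to their rules. This is required for $X'=X$ and for each $X'=X\cup\{i\}$ with $i\in I$.

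Each equation in (C3) contains at most one unknown rule, so the program is linear.

> **Algorithm 2: Forward rounding**
> 1. Split $\mathcal V$ greedily into $\chi\le\Delta^{2R+1}$ classes, with distance greater than $2R$ within each class.
> 2. For each time $0,\dots,T-1$, let $\nu$ be the state law induced from $s_0$ by the earlier rules, and set $X=\emptyset$. For each class $I$ in turn, solve $\mathrm{LP}(\nu,X,I)$, fix the resulting $(\rho_i)_{i\in I}$ for this time, and add $I$ to $X$.
> 3. From time $T$ on, play fixed arbitrary actions.

### 4.3 Unknown Dynamics

Suppose the graph and parents are known, and a simulator returns local rewards and a next state for any chosen $(s,a)$. Polynomially many calls estimate the tables well enough that, with high probability, all discounted values change by at most a prescribed inverse polynomial $\xi$.

Both guarantees then survive. In Algorithm 1, enlarge the safety slack by $2\xi$, which adds $O(n\xi)$ to the total loss. The analysis of Algorithm 2 only compares its output with $\sigma$ through (1). That inequality holds up to $2\xi$ in the estimated model, which again adds $O(n\xi)$. The lower bounds hold with the tables given, so they also bound the running time of every learner.

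## 5 Related Work

**Value Decomposition.** Mahajan et al. (2019) and Rashid et al. (2020) show that QMIX can fail when $Q^*$ is not representable. Our lower bounds apply when it is exactly representable, and to every algorithm. Dou, Kuba, and Yang (2022) prove convergence of fitted $Q$-iteration in games whose Bellman operator preserves additive decompositions. We assume a decomposition only at the optimum.

**Graph Based MARL.** Qu, Wierman, and Li (2020) use the spatial decay of local $Q$-functions, which we also use, to approach stationary points. Zhang et al. (2023) obtain global near-optimality with entropy regularization and bounds on the interaction strength.

**Factored MDPs.** Linear programming methods for factored MDPs rely on variable elimination of small width (Guestrin et al. 2003; Deng, Devic, and Juba 2022). Our second program is a local relaxation in the style of Sherali and Adams (1990). Monotonicity makes it nearly tight even on expanders.

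**Hardness under Realizability.** Kane et al. (2022, 2023) prove hardness for linear optimal value functions. We borrow their idea of making the value depend on closeness to a hidden assignment. In our setting that value must be produced exactly by explicit local tables, and a constant gap must survive a constant discount.

**Proof Techniques.** Our isolation step adapts the injection argument of Ta-Shma (2015). The decoders use expander codes (Sipser and Spielman 1996; Zémor 2001). Lemma 4 follows Hemenway, Ostrovsky, and Wootters (2015) in combining an expander with the affine-geometry codes analyzed by Guo, Kopparty, and Sudan (2013). We also use multilevel telescoping (Giles 2008), parallel summation (Wallace 1964), and dynamic average consensus (Zhu and Martínez 2010).

## 6 Conclusion and Future Work

A global monotonic mixer makes planning tractable when $\gamma d<1$ and, under Gap-ETH, does not when $\gamma d>1$. Mixers on bounded blocks make it tractable in both regimes. This gives a rigorous form to the trade-off proposed by Zohar et al.

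Several questions remain. We do not settle $\gamma d=1$. In terms of $\Delta$ alone, the proof of Theorem 2(a) also covers $\gamma(\Delta-1)<1$, which leaves a gap below the range of Theorem 3. Our hard instances use a state-dependent bias, as QMIX does, so they do not cover fully state-independent mixers. Finally, our running times have large exponents, and we do not prove convergence of the LOMAQ iteration itself.

## Appendix A: Proofs for Planning

### Proof of Lemma 1

Monotonicity gives $Q_J^{\pi^*}(s,\sigma(s))\ge v_J^{\pi^*}(s)$ for each block. The sum of these inequalities is $Q^*(s,\sigma(s))\ge v^*(s)$, so all of them are equalities. Thus $v_J^{\pi^*}$ solves the Bellman equation of $\sigma$, and $Q_J^\sigma=Q_J^{\pi^*}$.

Monotonicity now gives (1). By (1), $\sigma$ is greedy for $Q_J^\sigma$ and hence optimal for $r_J$. Summing over blocks, it is optimal for $r$. ∎

### Two Standard Facts

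Let $D_{j,t}\subseteq\mathcal N_j^t$ be the set of agents reached from $j$ by following at most $t$ parent links. Then $|D_{j,t}|\le(t+1)d^t$. Let $\phi_{j,t}(s,a)$ be $\gamma^t$ times the expected reward of $j$ at time $t$, when we start from $(s,a)$ and then follow $\sigma$. Since $\sigma$ is decentralized,
$$Q_j^\sigma=\sum_{t\ge0}\phi_{j,t},\qquad0\le\phi_{j,t}\le\gamma^tw_j,\qquad\phi_{j,t}\text{ depends only on }(s,a)_{D_{j,t}}.\tag{3}$$
We also use the performance difference identity (Kakade and Langford 2002):
$$v_J^\sigma(s)-v_J^\pi(s)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\big[v_J^\sigma(s(t))-Q_J^\sigma(s(t),a(t))\big].\tag{4}$$

### Proof of Theorem 1

Since $\sigma$ is optimal for $r_J$, we have $0\le Q_J^\sigma-\hat Q_J\le\eta w_J$. Together with (1), this shows that $\sigma(s)$ is safe. Hence the program is feasible. It has $n(SK)^{O(b)}$ variables and constraints, which gives the running time.

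Fix $J$ and $s$. Draw $k$ independent safe actions $u^1,\dots,u^k$ from the distribution found for $(J,s_{B_J})$. Start from $\sigma(s)$. For $l=1,\dots,k$, overwrite the current action by $u^l$ on the set $\{i\in B_J:u_i^l=\hat\pi_i(s_i)\}$. Each step lowers $\hat Q_J$ by at most $\eta w_J$, so the resulting action $a'$ satisfies
$$Q_J^\sigma(s,a')\ge v_J^\sigma(s)-(k+1)\eta w_J.$$

The action $\hat\pi_i(s_i)$ has probability at least $1/K$ under $\rho_i$. Therefore $\Pr[a'_i\ne\hat\pi_i(s_i)]\le e^{-k/K}$ for $i\in B_J$. For $R\le h$ and $j\in J$, the actions $a'$ and $\hat\pi(s)$ agree on $\mathcal N_j^R$ except with probability at most $\Delta^{R+1}e^{-k/K}$. Taking expectations and using (3),
$$v_J^\sigma(s)-Q_J^\sigma(s,\hat\pi(s))\le w_J\Big[(k+1)\eta+\frac{\gamma^{R+1}+\Delta^{R+1}e^{-k/K}}{1-\gamma}\Big].$$
Choose $R$, then $k$, then $h$, so that the bracket is at most $\varepsilon(1-\gamma)$. Identity (4) completes the proof. ∎

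### Proof of Theorem 2(a)

Put $\tau_h=\sum_{t>h}(t+1)(\gamma d)^t$, which tends to zero as $h\to\infty$. For $h\ge1$, let
$$Q^h=\sum_j\sum_{t\le h}\phi_{j,t},\qquad v^h(s)=Q^h(s,\sigma(s)).$$
Write $a^X$ for the action that equals $a$ on $X$ and $\sigma(s)$ elsewhere. Fix one time step of the algorithm and define
$$\Phi(X)=\mathbb E_{s\sim\nu,\ a_X\sim\rho_X}\,Q^h(s,a^X).$$
We compare $\Phi(X\cup I)$ with $\Phi(X)$.

**Local expectations.** Take an optimal solution of $\mathrm{LP}(\nu,X,I)$. Suppose $\psi=\sum_j\psi_j$, where $\psi_j$ depends only on the agents covered by $\mu_{j,t}$. Put $\tilde{\mathbb E}_t\psi=\sum_j\mathbb E_{\mu_{j,t}}\psi_j$.

This does not depend on the decomposition. Indeed, fix a reference state-action pair for each agent. Products of indicators of non-reference pairs, taken over sets of distinct agents, form a basis of all functions. Each $\psi_j$ uses only products supported in its ball. By (C1), each product has the same expectation in every ball containing its support.

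**Monotonicity in the relaxation.** By (1) and (3),
$$Q^h\big(s,(\sigma_i(s_i),a_{-i})\big)-Q^h(s,a)\ge-\sum_{t>h}\gamma^t\sum_{j:\,i\in D_{j,t}}w_j.$$
The left side depends only on $\mathcal N_i^{2h}$. This remains true after other agents have been switched to $\sigma$, so the inequality is preserved by every $\tilde{\mathbb E}_t$. The right sides sum over $i$ to at least $-\tau_h$. Switching agents one at a time gives, for every set $X'$,
$$\tilde{\mathbb E}_tQ^h(s,a)\le\tilde{\mathbb E}_tQ^h(s,a^{X'})+\tau_h.\tag{5}$$

**The value of the program.** Let $y_t=\tilde{\mathbb E}_tQ^h\ge0$. Apply $\tilde{\mathbb E}_t$ to the identity $r+\gamma Pv^h=Q^h+\sum_j\phi_{j,h+1}$. By (C2), and by (5) with $X'=\emptyset$,
$$\tilde{\mathbb E}_tr\le y_t-\gamma\tilde{\mathbb E}_{t+1}v^h+\gamma^{h+1}\le y_t-\gamma y_{t+1}+2\tau_h.$$
After telescoping, the objective is at most $y_0+2\tau_h/(1-\gamma)$.

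On the other hand, consider the true process that uses $\rho$ on $X$ at its first step and $\sigma$ everywhere else. Its marginals are feasible and have objective $\Phi(X)$. Applying (5) once more,
$$\Phi(X)\le\tilde{\mathbb E}_0Q^h(s,a^{X\cup I})+\frac{3\tau_h}{1-\gamma}.$$

**Rounding.** If $|D_{j,t}\cap I|\le1$, then by (C3) the term $\phi_{j,t}(s,a^{X\cup I})$ has the same expectation under $\tilde{\mathbb E}_0$ as under the rules just fixed. Otherwise the two expectations differ by at most $\gamma^tw_j$. Hence
$$\Phi(X)\le\Phi(X\cup I)+\frac{3\tau_h}{1-\gamma}+\sum_{(j,t):\,|D_{j,t}\cap I|\ge2}\gamma^tw_j.$$
A pair in the last sum has $t>R$, and it occurs for at most $|D_{j,t}|$ classes. So these sums total at most $\tau_R$ over all classes. Using $Q^h\le Q^\sigma$ and $v^\sigma\le v^h+\tau_h$, we obtain
$$\mathbb E_{s\sim\nu,\,a\sim\rho}\big[v^\sigma(s)-Q^\sigma(s,a)\big]\le\tau_R+\frac{4\chi\tau_h}{1-\gamma}.$$

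Choose $R$ and then $h$ so that this is at most $\varepsilon(1-\gamma)/2$. The terms of (4) from time $T$ on sum to at most $\gamma^T/(1-\gamma)$. Choosing $T$ to make this at most $\varepsilon/2$ gives total loss at most $\varepsilon$.

Each required marginal of $\nu$ can be computed exactly inside a ball of radius $3h+1+T$. The algorithm therefore solves a constant number of linear programs of polynomial size. ∎

## Appendix B: Proofs for Hardness

### Proof of Proposition 1

For 3-CNF formulas with five occurrences per variable, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a constant fraction of the clauses (Feige 1998).

Create one agent for each variable and for each of the $m$ clauses. A variable agent moves from a state *fresh* to the bit chosen by its action, and then to an absorbing state. A clause agent moves to state 1 if its three variables all show bits and satisfy it, and to state 0 otherwise. It earns $1/m$ in state 1.

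At any state and under any policy, the part of a clause's $Q$-function that depends on $a$ is
$$\frac{\gamma^2}{m}\,\mathbf 1[\text{its variables are all fresh and }a\text{ satisfies it}].$$
A satisfying assignment maximizes all these terms at once, so satisfiable formulas give QSM instances. From the all-fresh state, an $\varepsilon$-optimal policy then violates at most an $\varepsilon/\gamma^2$ fraction of the clauses in expectation. For small $\varepsilon$, sampling its first action solves the gap problem with one-sided error. ∎

### B.1 A Common Reduction

Put $\iota=c_0/4$, and fix a satisfiable formula as in Gap-ETH. To *guess* a quantity means to draw it uniformly at random.

**Lemma 2 (Isolation).** *There is a constant $C_0\ge1$ for which a guess produces functions $p_1,\dots,p_N:\{0,1\}^N\to[-C_0,C_0]$ with the following properties. Each reads $O(1)$ bits, and each bit is read by $O(1)$ of them. With probability $\Omega(2^{-\iota N}/N)$, there is an assignment $x^*$ that violates at most $\eta_0N/2$ clauses and satisfies*
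$$\delta(x)\le p(x)\le C_0\delta(x)\qquad\text{for all }x.\tag{6}$$
*Here $p=\frac1N\sum_ip_i$, and $\delta(x)$ is the relative Hamming distance from $x$ to $x^*$.*

*Proof.* Choose integers $B$ and $\Lambda$ with $\frac{2B+1}{2B+3}\ge2^{-\iota}$ and $\Lambda\ge4(B+1)/\eta_0$. For $z\in\mathbb Z^N$, define
$$\Psi_z(x)=\Lambda\cdot\#\{\text{clauses violated by }x\}+\sum_iz_i(-1)^{x_i}.$$
For each $z\in\{-B,\dots,B\}^N$, pick a minimizer $x^z$ and put $z_i'=z_i-(-1)^{x_i^z}$. Then
$$\Psi_{z'}(x)-\Psi_{z'}(x^z)\ge2\,|\{i:x_i\ne x_i^z\}|.$$
Thus $z'$ determines $x^z$, and hence $z$. A uniform vector in $\{-B-1,\dots,B+1\}^N$ is therefore of the form $z'$ with probability at least $2^{-\iota N}$.

Guess this vector and the minimum value $\Psi^*$, which is an integer of size $O(N)$. Let $x^*=x^z$. Comparison with a satisfying assignment shows that $x^*$ violates at most $2(B+1)N/\Lambda$ clauses.

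Assign each clause to one of its variables, so that $\Psi_{z'}=\sum_i\Psi_i$ with bounded integer terms. Set $p_i=(\Psi_i-\Psi^*/N)/2$ and $C_0=\Lambda d_0+B+1$. The last display gives the lower bound in (6). The upper bound holds because flipping one bit changes $\Psi_{z'}$ by at most $2C_0$. ∎

Both constructions below have $N$ *input agents* with binary actions. Let $x_i(s,a)=a_i$ if input agent $i$ is in a *fresh* state, and $x_i(s,a)=0$ otherwise. Call $f:\{0,1\}^N\to[0,1]$ *admissible* if:

- $f(x^*)=1$;
- replacing any $x_i$ by $x_i^*$ never decreases $f$;
- $f(x)=0$ whenever $\delta(x)>\eta_0/(4d_0)$.

**Lemma 3.** *Let $\kappa>0$ be constant. Suppose a randomized polynomial-time construction maps satisfiable formulas, with probability $2^{-2\iota N}/\mathrm{poly}(N)$, to MAMDPs such that*
$$Q^\pi(s,a)=c_s+\kappa f(x(s,a))\qquad\text{for all }\pi,s,a,\tag{7}$$
*with $f$ admissible. These MAMDPs satisfy (2). Under Gap-ETH, they have no $(\kappa/2)$-planner with running time $O(2^{\iota N})$.*

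*Proof.* For (2), take $U_i=\mathbf 1[x_i(s,a)=x_i^*]$ on input agents and $U_i=0$ elsewhere.

Run the planner, with a time cutoff, from a state in which all input agents are fresh. When the construction and the planner succeed, the first action has $\mathbb Ef\ge1/2$. With probability at least $1/2$, it then violates at most $\eta_0N/2+\eta_0N/4$ clauses.

Repeat $2^{2\iota N}\mathrm{poly}(N)$ times, and accept if such an assignment appears. This decides the gap problem with one-sided error in time $2^{3c_0N/4}\mathrm{poly}(N)$. ∎

Both constructions identify the variables with the edges of a $q$-regular graph $H$, where $q$ is a large even constant. Adding fewer than $q$ unused variables ensures that $q$ divides $N$. Let $\mathsf A$ be the normalized adjacency operator of $H$. With probability $1-o(1)$, all nontrivial eigenvalues of $\mathsf A$ for a random $q$-regular graph have absolute value at most $\lambda=3/\sqrt q$ (Friedman 2008). We take such a graph.

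### B.2 Proof of Theorem 2(b)

We build an admissible $f$ from tests that refer to the unknown $x^*$. We then write $f$ exactly as a sum of computable terms, in which terms of magnitude about $d^{-m}$ need depth about $m$. When $\gamma d>1$, such terms can be paid as bounded rewards.

Fix an integer $g\ge3$ with
$$d\,\gamma^{-7}(\gamma d)^{-g}\le\tfrac12.\tag{8}$$
All circuits below have fan-in at most $d$, bounded fan-out, and a constant alphabet. Such a circuit can gather $d^c$ bits into one symbol at depth $c$, for any constant $c$.

**Lemma 4 (Local decoding).** *There are constants $q$ and $\rho_0>0$, an advice string of at most $\iota N$ bits determined by $x^*$ and $H$, and randomized procedures $\mathrm{Dec}_m(i)$ with the following properties.*

1. *For fixed advice and coins, $\mathrm{Dec}_m(i)$ is a circuit of depth $m+O(1)$. It reads only bits of $x$ within distance $O(m)$ of $i$ in $H$.*
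2. *If the advice is correct, $\delta(x)\le\rho_0$ and $i$ is uniform, then $\Pr[\mathrm{Dec}_m(i)\ne x_i^*]\le d^{-(g^2+2)m}$.*
3. *This probability is at most $2^{-N^2}$ once $m$ exceeds a suitable constant times $\log N$.*

*Proof.* Let $u=g^2+5$, let $\ell$ be a large power of two, and put $q=\ell^u$. Label the edges at each vertex by $\mathbb F_\ell^u$. The advice specifies the parity of $x^*$ on every affine line at every vertex.

To bound its length, we show that the point-line incidence matrix has rank $o(q)$ in characteristic two as $\ell\to\infty$. Consider a monomial whose $u$ exponents are below $\ell$ and all have zeros in the same $u$ consecutive binary positions. By Lucas' theorem, its restriction to a line contains only powers $T^{k_1+\dots+k_u}$ in which each $k_j$ has those zeros too.

Multiplication by two modulo $\ell-1$ rotates binary digits. After rotating the zeros to the top, the $k_j$ sum to less than $\ell-1$. So $k_1+\dots+k_u$ is not a positive multiple of $\ell-1$, and the monomial sums to zero on the line.

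The $q$ monomials with exponents below $\ell$ are linearly independent functions. All but a fraction $(1-2^{-u^2})^{\lfloor(\log_2\ell)/u\rfloor}$ of them have the stated form, which proves the rank bound. Giving the parities on a basis of lines therefore takes $(2N/q)\cdot o(q)\le\iota N$ bits.

We decode an edge $e$ through an endpoint $v$ recursively. With zero rounds, return $x_e$. With $t+1$ rounds, choose three independent uniform lines through $e$ at $v$. Decode each other edge on these lines through its opposite endpoint, using $t$ rounds and fresh coins. The parity of each line gives an estimate of $x_e^*$, and we return the majority.

Let $\epsilon_t(v)$ be the largest error probability among edges decoded through $v$, and let $\beta_t$ be its mean over $v$. A random line contains a given other edge with probability at most $\ell/q$. Hence
$$\epsilon_{t+1}(v)\le3\ell^2(\mathsf A\epsilon_t)(v)^2,\qquad\text{so}\qquad\beta_{t+1}\le3\ell^2(\beta_t^2+\lambda^2\beta_t).$$
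The same argument, applied to the fraction of wrong edges at $v$, gives $\beta_1\le3\ell^2\delta(x)$. Take $\rho_0=1/(3\ell^2q)$. By induction, $\beta_t\le1/q$ and $\beta_t\le(30\ell^2/q)^t$.

One round has depth $c_1=\lceil\log_d3\ell\rceil$. For large $\ell$,
$$30\ell^2/q\le(3d\ell)^{-(g^2+2)}\le d^{-(g^2+2)c_1}.$$
Let $\mathrm{Dec}_m$ use $\lceil m/c_1\rceil$ rounds through a random endpoint. This proves the first two claims.

After $O(\log N)$ rounds, $3\ell^2\max_v\epsilon_t(v)\le3\ell^2N\beta_t\le1/2$. Each further round at least squares this quantity, which proves the third claim. ∎

Guess the data of Lemmas 2 and 4, and condition on both guesses being correct. Put
$$\theta=\min\Big\{\frac{\rho_0}{3C_0},\frac{\eta_0}{4d_0}\Big\},\qquad\theta_k=(1-2^{-k})\theta,\qquad m_k=m_0g^k,\qquad M_k=d^{m_k},$$
where $m_0$ is a sufficiently large constant.

**Step 1: Seeds.** Let $\Omega_0=[N]$. For $k\ge1$, a *seed* of level $k$ is a tuple $\omega=(\omega_1,\dots,\omega_{M_k})$ of elements of $\Omega_{k-1}$, together with independent decoder coins.

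The indexed family $\Omega_k$ consists of $M_k^{2g^2+2}$ independent batches. A batch draws $M_k$ independent uniform permutations $\varpi_l$ of $\Omega_{k-1}$. It contains the tuple $(\varpi_1(y),\dots,\varpi_{M_k}(y))$ for every $y\in\Omega_{k-1}$. Whatever permutations are drawn, each component of a uniform element of $\Omega_k$ is exactly uniform in $\Omega_{k-1}$.

The *position* of a seed is the element of $[N]$ reached by repeatedly taking first components. Its *sample* is the list of positions of its $M_k$ components. Its *chain* consists of $\omega,\omega_1,(\omega_1)_1,\dots$, down to level 1. The samples in the chain contain at most $2M_k$ positions in total. The coins of $\omega$ specify one call of $\mathrm{Dec}_{m_k}$ for each of them.

**Step 2: Tests and payments.** Fix $x$. The ideal test $I_k(\omega)\in\{0,1\}$ equals 1 if, for every $j\le k$, the string $x$ differs from $x^*$ on at most a $\theta_j$ fraction of the level-$j$ sample in the chain.

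The computable test $Y_k(\omega)$ makes the same comparisons with the decoded bits in place of $x^*$. It also requires that the mean of $p_i(x)$ over the sample of $\omega$ be at most $2C_0\theta$.

Define payments $Z_k$ and debts $W_k$, starting from $Z_1=Y_1$ and $W_1=0$. For $k\ge2$, let $\bar W(\omega)$ be the mean of the $M_k$ numbers $W_{k-1}(\omega_l)$. Call $\omega$ *crowded* if more than $M_{k-1}$ of them are nonzero. Set
$$Z_k(\omega)=\bar W(\omega)\,\mathbf 1[\omega\text{ is not crowded}],$$
$$W_k(\omega)=\bar W(\omega)-Z_k(\omega)+Y_k(\omega)-Y_{k-1}(\omega_1).$$
By induction, $|W_k|\le k$. Writing $\langle\cdot\rangle$ for the mean over seeds, exact uniformity of the components gives
$$|Z_k|\le\frac{kM_{k-1}}{M_k}\quad(k\ge2),\qquad\langle Y_k\rangle=\sum_{j\le k}\langle Z_j\rangle+\langle W_k\rangle.\tag{9}$$

**Step 3: Good seeds.** Call $\omega\in\Omega_k$ *good* for $x$ if all of the following hold, and *bad* otherwise.

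- The means of $\mathbf 1[x_i\ne x_i^*]$ and $p_i(x)$ over its sample are within $\theta2^{-k-2}$ of $\delta(x)$ and $p(x)$, respectively.
- If $\delta(x)\le\rho_0$, all of its decoder calls are correct.
- It is not crowded.

A good seed has $Y_k=I_k$. If $I_k=1$, then $\delta(x)\le\theta$. The decoder calls are then correct, and by (6) the sample mean of the $p_i$ is at most $2C_0\theta$, so $Y_k=1$. If $Y_k=1$, then $\delta(x)\le p(x)\le3C_0\theta\le\rho_0$. The calls are again correct, so $I_k=1$.

If $\omega$ and $\omega_1$ are both good, their sample error fractions differ by less than $\theta2^{-k}=\theta_k-\theta_{k-1}$. Hence $I_k(\omega)=I_{k-1}(\omega_1)$. It follows that
$$W_k(\omega)=0\quad\text{whenever }\omega\text{ and }\omega_1\text{ are good}.\tag{10}$$

**Step 4: Bad seeds are rare.** We show inductively that, with high probability, for every $x$ at most a fraction $\frac12M_k^{-g^2}=1/(2M_{k+2})$ of $\Omega_k$ is bad.

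Condition on the earlier levels and fix $x$. By (10) and the induction hypothesis, $W_{k-1}$ is nonzero on at most a $1/M_k$ fraction of $\Omega_{k-1}$. Each new seed has independent uniform components, and each position in its chain is uniform. By Hoeffding's inequality, Lemma 4 and union bounds, it is bad with probability at most
$$4\exp\big(-\Omega(M_k4^{-k})\big)+2M_k\cdot M_k^{-g^2-2}+\frac1{M_{k-1}!}\ \le\ \tfrac14M_k^{-g^2}.\tag{11}$$
The third term bounds crowding, and is absent for $k=1$. The inequality holds for all $k$ when $m_0$ is large.

Expose the permutation entries and each seed's coins one at a time. There are $(M_k+1)|\Omega_k|$ steps. A transposition alters only two seeds, so the Doob martingale of the number of bad seeds has differences at most 2. By Azuma's inequality, the bad fraction exceeds its mean by $\frac14M_k^{-g^2}$ with probability at most
$$\exp\Big(-\frac{M_k^{-2g^2}|\Omega_k|}{256M_k}\Big)\le\exp(-M_kN/256)\le4^{-N}.$$
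A union bound over $x$ completes the induction, with failure probability at most $2^{-N}$ per level.

**Step 5: Exact termination.** Let $L$ be the least index with $M_{L-2}\ge N^C$, for a large constant $C$. Both $M_L$ and $|\Omega_L|$ are polynomial in $N$.

At levels $L-1$ and $L$, use the third claim of Lemma 4 in (11). A seed is then bad for a given $x$ with probability at most $2^{-N^2/2}$. So with high probability, no seed at these two levels is bad for any $x$. By (10), $W_L\equiv0$, and (9) gives
$$f(x):=\langle I_L\rangle=\sum_{k\le L}\langle Z_k\rangle\qquad\text{for every }x.\tag{12}$$

This function is admissible. Each ideal test equals 1 at $x^*$ and cannot decrease when a bit is corrected. On a good seed, it equals 1 only if $\delta(x)\le\theta$.

**Step 6: Circuits.** The sum of $M_k$ integers of $O(m_k)$ bits has a circuit of depth $(1+1/g)m_k+O(\log^2m_k)$. To see this, split the summands into groups of $d^c$ and count the ones in each binary column of each group. In $c+1$ layers, this replaces each group by $O(c)$ summands. Take $c$ large, repeat until $O(1)$ summands remain, and finish with standard parallel addition. Comparisons also take depth $O(\log^2m_k)$.

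Store $W_k$ as the integer $M_2\cdots M_kW_k$, which has $O(m_k)$ bits, and store $Z_k$ on the same scale. For large $m_0$, induction gives the depth bounds
$$Y_k:\ 3m_k,\qquad Z_k:\ m_k+6m_{k-1}\ \ (k\ge2),\qquad W_k:\ 4m_k.$$
For $Z_k$, computing the $W_{k-1}(\omega_l)$ takes depth $4m_{k-1}$. Adding them and counting the nonzero ones takes a further $m_k+m_{k-1}+O(\log^2m_k)$.

Give every $Z_k(\omega)$ its own circuit, of size $M_k^{O(1)}$. The seed $\omega$ has at most $M_k^2$ iterated components in $[N]$, each uniform as $\omega$ ranges over $\Omega_k$. Every bit read by the circuit lies within distance $O(m_k)$ in $H$ of one of them, or shares a clause with one of them. Also, $|\Omega_k|/N=M_k^{O(1)}$. Hence the level-$k$ circuits read each bit at most $M_k^{C_1}$ times in total, for a constant integer $C_1$.

Attach to each input bit a tree of copy gates with branching factor $d^{C_1g}$ and depth $m_{L-1}$. At depth $m_{k-1}$ it has $M_k^{C_1}$ nodes, so each level-$k$ read can use its own node. Insert copy gates so that every wire joins consecutive layers. The result has polynomial size and bounded degree. For $k\ge2$, it computes $Z_k(\omega)$ by layer $m_k+7m_{k-1}$.

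**Step 7: The MAMDP.** Make each gate an agent whose next state is its gate function of its parents' states. An input agent, at layer 0, moves from *fresh* to its action, and from 0 or 1 to 0. Its children read *fresh* as 0. No other action has any effect.

From any $(s,a)$, a gate at layer $l$ holds its value on $x(s,a)$ at time $l+1$. Before that time its state is determined by $s$. Afterwards it holds its value on the all-zero input.

Output the positive and negative parts of each $Z_k(\omega)$ in binary, keeping only place values up to the bound in (9). A gate at layer $l$ holding a digit of signed place value $y$ earns $\kappa\gamma^{-l-1}y/|\Omega_k|$ when the digit is 1, and zero otherwise. Shift rewards by constants to make them nonnegative. By (12), equation (7) holds.

The reward ranges at level 1 sum to $O(\kappa)$. At level $k\ge2$, by (8), they sum to at most
$$4\kappa k\,\frac{M_{k-1}}{M_k}\,\gamma^{-m_k-7m_{k-1}-1}=\frac{4\kappa k}{\gamma}\big(d\gamma^{-7}(\gamma d)^{-g}\big)^{m_{k-1}}\le\frac{4\kappa k}{\gamma}\,2^{-m_{k-1}}.$$
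This series converges, so some constant $\kappa>0$ gives $\sum_iw_i\le1$. Since $n\le\mathrm{poly}(N)$, Lemma 3 proves the theorem. ∎

### B.3 Proof of Theorem 3

Choose a rational $\zeta\in(0,1/4)$ with $2\mathsf H(2\zeta)\le\iota$, where $\mathsf H$ is the binary entropy. Let $q$ be a large even square, and put $\mu=6/(\zeta\sqrt q)$, so that $2\lambda\le\mu<1/2$. Fix a positive rational $\theta\le\min\{\zeta^2/2,\eta_0/(4d_0)\}$. Our target is the admissible function
$$f(x)=\mathrm{ReLU}\big(1-C_0\delta(x)/\theta\big).$$
Then $\kappa f$ is the ReLU of a sum of individual utilities.

We first describe a synchronous protocol on the vertices of $H$. Below, $\|\cdot\|$ is the root mean square over vertices and $\langle\cdot\rangle$ is the mean. Implicit constants in Steps 1–3 may depend on $q$.

**Step 1: Decoding.** Greedily color $\{0,1\}^q$ with at most $2^{\mathsf H(2\zeta)q}$ colors, so that distinct words of one color differ in more than $2\zeta q$ places. For each vertex, guess the color of $x^*$ on its edges. All guesses are correct with probability at least $2^{-\iota N}$. Condition on this event and on the event of Lemma 2.

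In round 0, each vertex replaces the restriction of $x$ to its edges by the nearest word of its color. In each later round, it does the same to the word formed from its neighbors' values for the shared edges.

Let $\beta_k$ be the fraction of vertices whose word differs from $x^*$. If $\delta(x)\le\theta$, then $\beta_0\le\delta(x)/\zeta\le\zeta/2$. A vertex errs in the next round only if more than a $\zeta$ fraction of its neighbors err. By Chebyshev's inequality and induction,
$$\beta_{k+1}\le\frac{\lambda^2\beta_k}{(\zeta/2)^2}=\mu^2\beta_k.$$

Let $e_v^k$ be the fraction of edges at $v$ on which its word differs from $x$. Define $e_v^*$ in the same way using $x^*$. Then $\langle e^*\rangle=\delta(x)$, and $\|e^k-e^*\|\le\mu^k$ whenever $\delta(x)\le\theta$.

**Step 2: Estimating $f$.** Let $\hat p_v^0$ be the mean of $p_i(x)$ over the edges at $v$, and let $\hat\delta^0=e^0$. Update
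$$\hat p^{k+1}=\mathsf A\hat p^k,\qquad\hat\delta^{k+1}=\mathsf A\hat\delta^k+e^{k+1}-e^k,$$
$$Y_v^k=\mathrm{ReLU}\big(1-\max\{\hat p_v^k,C_0\hat\delta_v^k\}/\theta\big).$$
We claim that $\|Y^k-f(x)\|=O(\mu^k)$ for every $x$. In all cases, $\|\hat p^k-p(x)\|\le C_0\lambda^k$.

If $p(x)\ge\theta$, then $f(x)=0$ by (6). Also $0\le Y_v^k\le|\hat p_v^k-p(x)|/\theta$, whatever the decoder does.

If $p(x)<\theta$, then $\delta(x)<\theta$ and Step 1 applies. We have $\langle\hat\delta^k\rangle=\langle e^k\rangle$. The deviations $\alpha_k=\|\hat\delta^k-\langle\hat\delta^k\rangle\|$ satisfy $\alpha_{k+1}\le\lambda\alpha_k+2\mu^k$. Thus $\|\hat\delta^k-\delta(x)\|=O(\mu^k)$. Since $\max\{p(x),C_0\delta(x)\}=C_0\delta(x)$, the claim follows.

**Step 3: Bounded payments.** Choose an integer $C_2$ with $\|Y^0\|\le C_2$ and $\|Y^k-Y^{k-1}\|\le C_2\mu^k$ for all $x$ and $k\ge1$. Start with debt $W^0=Y^0$. In round $k\ge1$, form
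$$\tilde W^k=\mathsf AW^{k-1}+Y^k-Y^{k-1}.$$
Let the payment $Z_v^k$ be $\tilde W_v^k$ clipped to $[-3C_2\mu^{k-1},3C_2\mu^{k-1}]$, and keep $W^k=\tilde W^k-Z^k$.

We claim that $\|W^k\|\le2C_2\mu^k$. Assuming this for $k-1$, the mean $\langle\tilde W^k\rangle$ lies in the clipping interval. Hence $|W_v^k|\le|\tilde W_v^k-\langle\tilde W^k\rangle|$, and
$$\|W^k\|\le\lambda\|W^{k-1}\|+C_2\mu^k\le2C_2\mu^k.$$
It follows that $\sum_{j\le k}\langle Z^j\rangle=\langle Y^k\rangle-\langle W^k\rangle=f(x)+O(\mu^k)$.

Stop after $L=\lceil C\log N\rceil$ rounds. Sum $\hat p^0$, $e^L$ and the accumulated payments along a spanning tree of $H$ of depth $O(\log N)$. The root learns $p(x)$. If $p(x)<\theta$, it also learns $\delta(x)$, because $\beta_L=0$ for large $C$. In either case it knows $f(x)$.

The root makes one last payment that removes the remaining discrepancy. This payment has size $O(N\mu^L)$ and occurs in round $L+O(\log N)$. For large $C$, all payments therefore satisfy
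$$|Z_v^k|=O\big((2\mu)^k\big),\qquad\sum_k\langle Z^k\rangle=f(x).\tag{13}$$
The protocol uses $O(1)$ exact rational registers per vertex, each of $O(\log N)$ bits.

**Step 4: Reducing the degree.** Each bit of $x$ starts at one endpoint of its edge. Add the links needed to evaluate $\hat p^0$. Each vertex now has at most $q'=O(q)$ links, with a constant independent of $q$.

We replace each vertex by a copy of one *cloud*. This is a graph of maximum degree $\Delta$ with $q'$ ports of degree two and diameter $(1+o(1))\log_{\Delta-1}q$ as $q\to\infty$.

To construct it, recall that for large even $m$ there are $\Delta$-regular graphs on $m$ vertices with diameter $(1+o(1))\log_{\Delta-1}m$ (Bollobás and Fernandez de la Vega 1982). For fixed $j$, take $m=O_j(q')$ large enough to choose greedily $q'$ edges at pairwise distance at least $j$. Subdivide these edges to create the ports. The diameter grows by a factor of at most $1+1/j$, plus a constant. Now let $j$ grow slowly with $q$.

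Realize each link by an edge between ports, using each port at most once. Each bit of $x$ is chosen by its own port agent. All agents of a cloud hold the registers of its vertex.

One round consists of an exchange across ports followed by flooding within the clouds. It takes $T_0=(1+o(1))\log_{\Delta-1}q$ steps. Since $\gamma^2(\Delta-1)>1$ and $\mu=O(q^{-1/2})$, we can fix $q$ so large that $\gamma^{T_0}\ge2\mu$. Then $n=O(N)$.

Round $k$ ends at time $t=kT_0+O(1)$. At that time, each agent in the cloud of $v$ earns $\frac1n(\frac12+\kappa\gamma^{-t}Z_v^k)$. At other times it earns $\frac1{2n}$. By (13), a small constant $\kappa$ keeps these rewards in $[0,1/n]$. Their discounted sum is a constant plus $\kappa f(x)$.

**Step 5: Arbitrary initial states.** It remains to obtain (7) at every state. Let the protocol last $T=O(\log N)$ steps. A local state consists of a clock in $\{0,\dots,T+1\}$ and $O(\log N)$ bits of memory. Clock 0 means fresh, and the memory is then treated as blank. Rewards are computed from the clock and memory as above and clipped to $[0,1/n]$. They are constant at clock $T+1$.

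To update, an agent takes the smallest clock $t$ in its closed neighborhood and sets its own clock to $\min\{t+1,T+1\}$. If $t<T$, it executes step $t+1$ of the protocol. For each agent in the neighborhood whose clock is not $t$, it substitutes the memory that agent would hold at step $t$ on the all-zero input. These default memories are written into the tables. It reads its action only if its own clock is 0, and uses the bit 0 otherwise.

Let $X$ be the set of initially fresh agents. Induction on $t\le T$ gives two statements.

- Agents within distance $t$ of $X$ have clock $t$ and hold their memory from the run on $x(s,a)$.
- All other agents have clocks greater than $t$, and their states do not depend on any action.

The substitution is valid in the induction because, outside distance $t$ of $X$, the runs on $x(s,a)$ and on the all-zero input agree at step $t$.

Thus the actual rewards differ from those of the run on $x(s,a)$ by amounts that depend only on $s$. From time $T+1$ on, all clocks equal $T+1$. This proves (7). Since $n=O(N)$ and $S\le\mathrm{poly}(N)$, Lemma 3 completes the proof. ∎
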